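# Variational Bounds of Arbitrary Accuracy from an Optimal Number of Random Projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hsu, Achim and Ermon showed that variational lower bounds, computed under random parity constraints, locate the partition function $Z$ of an $n$-variable model within a factor of order $n$. Their result holds for every variational family that contains the point masses. We show that the same variational bounds determine $Z$ to arbitrary accuracy. From $O(n\varepsilon^{-3}\log(1/\delta))$ independent projections we compute a number that lies in $[e^{-\varepsilon}Z,Z]$ with probability $1-\delta$. It remains a probabilistic lower bound when the optimization is inexact. Adaptive projections reduce the cost to $O(n\varepsilon^{-2}\log(1/\delta))$ and also yield marginals. We prove that, for methods that work with every family, both rates are optimal in $n$, $\varepsilon$ and $\delta$ simultaneously.

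## 1 Introduction

Evaluating the likelihood of an undirected graphical model requires its partition function $Z$, a sum with exponentially many terms. Variational inference replaces this sum with an optimization over a tractable family of distributions. The result is a lower bound on $Z$, which can be very loose when the family fits the model poorly.

Hsu, Achim and Ermon [1] obtained a guarantee by imposing random parity constraints before optimizing. For a suitable number of constraints, the rescaled median of the resulting bounds is likely to lie between $Z/(32(n+1))$ and $4Z$. Grover and Ermon [2] carried this approach over to latent variable models. We know of no later improvement of the factor for general families.

More is known for the family of point masses, where the optimization is a MAP query. The WISH algorithm [3] then gives a constant factor. Later work made WISH adaptive, proved a lower bound for quantile queries [4], and treated larger alphabets [5]. Accuracy $1+\varepsilon$ can be reached by taking a product of many copies of the model [3], which multiplies the number of variables in every optimization problem. It can also be reached with an NP oracle [6, 7]. The analysis of WISH relies on each returned value being the weight of a single configuration. A variational value may combine the weights of exponentially many configurations, and the WISH estimate can then be too large by a factor of order $n$.

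We remove the factor $n$ for every family, without enlarging the model or changing the projections of [1]. Our estimator uses the rare, unusually large variational values, pooled over all numbers of constraints. Such a value is almost always due to one configuration, whatever the family. We also give a faster adaptive algorithm, and prove matching lower bounds for both methods (Theorem 2).

| Method | Family | Ratio of the ends of the guaranteed interval | Optimizations over $n$ variables |
|---|---|---|---|
| WISH [3] | point masses | constant | $O(n\log n\log(1/\delta))$ |
| Hsu et al. [1] | any | $128(n+1)$ | $O(n\log(n/\delta))$ |
| Theorem 1 | any | $e^{\varepsilon}$ | $O(n\varepsilon^{-3}\log(1/\delta))$, independent |
| Theorem 3 | any | $e^{\varepsilon}$ | $O(n\varepsilon^{-2}\log(1/\delta))$, adaptive |

Several ingredients come from earlier work. Matching weight scales to subsampling rates is the idea behind WISH and the streaming algorithm of Indyk and Woodruff [8]. Using only observations that exceed the noise by a factor $1/\varepsilon$ is the idea behind precision sampling [9]. That method receives a separate estimate of each summand, whereas we see one number for an entire set. Our adaptive algorithm combines inverse-probability weighting [10] with the prefix search used to find heavy hitters [11]. The lower bounds use Le Cam's method [12].

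## 2 Preliminaries

Let $w:\{0,1\}^n\to[0,\infty)$ be an unnormalized model, with $Z=\sum_x w(x)>0$ and $p=w/Z$. Logarithms are natural.

### 2.1 Variational Inference and I-projections

A *cell* is a set $H=\{x:Ax=b \bmod 2\}$. Write $Z(H)=\sum_{x\in H}w(x)$ and $M(H)=\max_{x\in H}w(x)$. Let $\mathcal D$ be the set of point masses, and let $\mathcal Q\supseteq\mathcal D$ be a family of distributions. The I-projection onto $\mathcal Q$ of the model restricted to $H$ has value

$$\gamma(H)=\sup_{q\in\mathcal Q,\ \operatorname{supp}q\subseteq H}\ \exp\Big(\sum_x q(x)\log\frac{w(x)}{q(x)}\Big).$$

All three quantities are $0$ if $H$ is empty. Since point masses are feasible and the KL divergence is nonnegative,

$$M(H)\le\gamma(H)\le Z(H).\tag{1}$$

Our algorithms use nothing about $\gamma$ except (1). In particular, the family may depend on $(A,b)$. This covers the mean field family of [1], which factorizes over the free variables of the row-reduced system.

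### 2.2 Random Projections

A *random projection of level $i$* restricts the model to the cell given by uniformly random $A\in\{0,1\}^{i\times n}$ and $b\in\{0,1\}^i$. Each event $\{x\in H\}$ has probability $2^{-i}$. These events are three-wise independent, because $(x,1),(y,1),(z,1)$ are linearly independent over $\mathbb F_2$ when $x,y,z$ are distinct. At level $n$, the matrix $A$ is invertible with probability

$$\pi_n=\prod_{j=1}^n(1-2^{-j})>0.288,$$

and in that case $H$ is a single uniformly random point.

Let $H^{i,1},\dots,H^{i,T}$ be random cells of level $i$, all independent across $i$ and $t$, and put $\gamma^{i,t}=\gamma(H^{i,t})$. Theorem 1 of [1] shows that $\mathbb E[2^i\gamma^{i,t}]\le Z$. It also shows that if $T\ge\log(n/\delta)/0.0042$, then for some level $m$, with probability at least $1-2\delta$,

$$\frac{Z}{32(n+1)}\le 2^m\operatorname{Median}(\gamma^{m,1},\dots,\gamma^{m,T})\le 4Z.\tag{2}$$

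## 3 Pooling I-Projections across Random Projections

The factor $n$ in (2) cannot be removed by a better analysis. Take $\mathcal Q=\mathcal D$ and weights $1,\frac12,\frac13,\dots,2^{-n}$, so that $Z\ge n\log2$. A union bound gives $\mathbb P[2^i\gamma^{i,t}>4]\le1/4$, so with high probability every rescaled median is at most $4$.

Summing the medians over the levels, as in WISH, repairs this example. But if $w$ is constant and $\mathcal Q$ is mean field, then $2^i\gamma^{i,t}=Z$ whenever the constraints have full rank, and the sum is of order $nZ$. We need a rule that counts each part of the mass once, without knowing how much of it the family captures.

### 3.1 Arbitrarily Tight Variational Bounds on the Partition Function

Define the ramp $\varphi(u)=\min\{1,\max\{0,u-1\}\}$. Let $I_t$ indicate that the matrix defining $H^{n,t}$ is invertible. For $L>0$ set

$$F(L)=\frac1T\sum_{t=1}^T\left[\sum_{i=1}^n\varphi\Big(\frac{2^i\gamma^{i,t}}L\Big)+\frac{I_t}{\pi_n}\min\Big\{1,\frac{2^n\gamma^{n,t}}L\Big\}\right].\tag{3}$$

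The inner sum is a smoothed count of the rescaled values that exceed $L$. The last term accounts for weights too small to exceed $L$ at any level. The function $F$ is continuous and nonincreasing, and it tends to $0$. Our estimator is

$$\widehat Z=e^{-7\varepsilon/12}\,\eta\,\widehat L,\qquad\text{where}\quad \eta=\frac{\varepsilon}{24},\quad\widehat L=\sup\{L>0:F(L)\ge\eta\},\tag{4}$$

and $\sup\emptyset=0$. Since $F$ is piecewise linear in $1/L$ with $O(nT)$ breakpoints, $\widehat Z$ can be computed by sorting.

**Theorem 1.** *Let $\varepsilon\in(0,3]$, $\delta\in(0,1)$ and $T\ge3000\,\varepsilon^{-3}\log(1/\delta)$. For every model and every family $\mathcal Q\supseteq\mathcal D$, with probability at least $1-2\delta$,*

$$e^{-\varepsilon}Z\le\widehat Z\le Z.$$

*More generally, let the $\gamma^{i,t}$ in (3) be arbitrary nonnegative random variables.*

*(a) If $\gamma^{i,t}\le Z(H^{i,t})$ for all $i,t$, then $\mathbb P[\widehat Z>Z]\le\delta$. If also $\delta\le1/20$, then $\mathbb E[\widehat Z]\le Z$.*

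*(b) If $\gamma^{i,t}\ge M(H^{i,t})/\kappa$ for all $i,t$ and a fixed $\kappa\ge1$, then $\mathbb P[\widehat Z<e^{-\varepsilon}Z/\kappa]\le\delta$.*

The proof is in Appendix A.2.

With $\varepsilon=\log 11$, the condition on $T$ is weaker than the one in [1]. The very same numbers that give (2) therefore give an estimate in $[Z/11,Z]$, and there is no unknown level $m$ to choose. Increasing $T$ drives the error in $\log Z$ to zero at a rate independent of $n$.

Part (a) applies to any feasible variational solutions, including the local optima found by coordinate ascent. Part (b) shows that tightness does not require global optimality over $\mathcal Q$. The solver only has to compete with the best point mass.

The main step is to show that, when $L$ is large, the two ends of (1) give almost the same expected value of $F(L)$.

**Proposition 1.** *Let $F^-$ and $F^+$ denote (3) with $\gamma^{i,t}$ replaced by $M(H^{i,t})$ and by $Z(H^{i,t})$, respectively. Put $\rho=Z/L$. Then*

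$$\mathbb E F^-(L)\ge\rho(1-\rho/2)\quad\text{if }\rho\le1,\qquad\quad\mathbb E F^+(L)\le\rho(1+6\rho)\quad\text{if }\rho\le1/8.$$

The proof is in Appendix A.1. A single level can contribute an error of order $\rho^2$. The proposition says that all $n$ levels together contribute only $O(\rho^2)$.

### 3.2 The Number of Projections Required

We now consider procedures that know $\mathcal Q$ and learn about $w$ only through projected variational problems. Call such a procedure *$(\varepsilon,\delta)$-accurate* if, for every strictly positive $w$, its output lies in $[e^{-\varepsilon}Z,e^{\varepsilon}Z]$ with probability at least $1-\delta$.

**Theorem 2.** *There are absolute constants $c,C>0$ such that the following holds whenever $\varepsilon,\delta\in(0,c)$ and $n\ge C\log(1/(\varepsilon\delta))$.*

*(a) There is a family $\mathcal Q_a\supseteq\mathcal D$, depending only on $n$, with this property. Every $(\varepsilon,\delta)$-accurate randomized algorithm that evaluates $\gamma$ on at most $N$ adaptively chosen cells has*
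$$N\ge c\,n\,\varepsilon^{-2}\log(1/\delta).$$
*This holds even if each evaluation also returns an optimal distribution.*

*(b) There is a family $\mathcal Q_b\supseteq\mathcal D$, depending only on $n$ and $\varepsilon$, with this property. Every $(\varepsilon,\delta)$-accurate rule whose input consists of the constraints and values of $N$ independent random projections, at any prescribed levels, has*
$$N\ge c\,n\,\varepsilon^{-3}\log(1/\delta).$$

The proof is in Appendix A.3.

Theorem 1 uses $N=nT$ projections. By part (b), no way of aggregating the data of [1] that works for all families improves on it by more than a constant factor in this range. Some condition relating $n$ to the accuracy is needed, since $2^n$ evaluations determine $Z$ exactly. Theorem 2 concerns black-box models and the two explicit families constructed in the appendix. It does not rule out better rates for a particular family such as mean field.

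## 4 Algorithm: Unbiased Estimation with Adaptive Projections

Theorem 1 takes $L$ of order $Z/\varepsilon$ so that a large value nearly equals the weight of one configuration. An adaptive algorithm can instead take $L$ of order $Z$ and split a cell whenever its value is large. By (1), a cell with a small value contains no heavy configuration and can be discarded. Fixing a coordinate is itself a parity constraint, so every subproblem is again a projected variational problem.

**Algorithm 1: Sweep$(L)$.** Put $\tau_i=2^{-i}L$.

1. For each $i=1,\dots,n$, draw an independent random cell $H_i$ of level $i$, set $P_i=\emptyset$, and visit $H_i$ at depth $0$. To visit a cell $E$ at depth $d$, evaluate $\gamma(E)$ and proceed as follows.
   - If $\gamma(E)\le\tau_i$, do nothing further.
   - Otherwise, if $d<n$, visit $E\cap\{x_{d+1}=0\}$ and $E\cap\{x_{d+1}=1\}$ at depth $d+1$.
   - Otherwise $E=\{x\}$ and $\gamma(E)=w(x)$. Add $x$ to $P_i$.
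2. Draw an independent uniform point $U$ and evaluate $w(U)=\gamma(\{U\})$.
3. For any function $g:\{0,1\}^n\to[-1,1]$ of interest, return
$$Y(g)=L\sum_{i=1}^n\sum_{x\in P_i}\varphi\Big(\frac{w(x)}{\tau_i}\Big)g(x)+L\min\Big\{1,\frac{w(U)}{\tau_n}\Big\}g(U).$$

**Theorem 3.** *Let $\mathcal Q\supseteq\mathcal D$. If $L\ge8Z$, then Sweep$(L)$ makes at most $2n+1$ evaluations of $\gamma$ in expectation, and*

$$\mathbb E\,Y(g)=\sum_xw(x)g(x),\qquad\operatorname{Var}Y(g)\le LZ.$$

*Consequently, for $\varepsilon\in(0,1]$ and $\delta\in(0,1/2]$, there is an algorithm with no prior knowledge of $Z$ that always makes $O(n\varepsilon^{-2}\log(1/\delta))$ evaluations and returns a value in $[e^{-\varepsilon}Z,Z]$ with probability at least $1-\delta$. With $O(n\varepsilon^{-2}\log(n/\delta))$ evaluations and the same confidence, it also returns all $n$ singleton marginals of $p$ to within $\pm\varepsilon$.*

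The proof is in Appendix A.4.

The rate for $Z$ matches Theorem 2(a). Isolating one configuration costs about $2n$ evaluations, but over all $n$ levels together the search follows only $O(1)$ paths in expectation.

## 5 Conclusions

Randomly projected variational bounds determine the partition function to any accuracy, for every family that contains the point masses. In the worst case over families, and in the range of Theorem 2, the number of I-projections required is $\Theta(n\varepsilon^{-3}\log(1/\delta))$ for independent projections and $\Theta(n\varepsilon^{-2}\log(1/\delta))$ for adaptive ones.

These results count optimization problems. As in [1], tightness requires solving problems that are NP-hard in general. We have not evaluated the estimators empirically. Determining the optimal rates for mean field itself is a natural next step.

## References

1. L.-K. Hsu, T. Achim, S. Ermon. Tight variational bounds via random projections and I-projections. AISTATS 2016. arXiv:1510.01308.
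2. A. Grover, S. Ermon. Variational Bayes on Monte Carlo steroids. NIPS 2016.
3. S. Ermon, C. Gomes, A. Sabharwal, B. Selman. Taming the curse of dimensionality: discrete integration by hashing and optimization. ICML 2013. arXiv:1302.6677.
4. F. Ding, H. Wang, A. Sabharwal, Y. Xue. Towards efficient discrete integration via adaptive quantile queries. arXiv:1910.05811.
5. R. K. Maity, A. Mazumdar, S. Pal. High dimensional discrete integration over the hypergrid. UAI 2020.
6. L. Stockmeyer. On approximation algorithms for #P. SIAM J. Comput., 1985.
7. S. Chakraborty, D. Fremont, K. Meel, S. Seshia, M. Vardi. Distribution-aware sampling and weighted model counting for SAT. AAAI 2014.
8. P. Indyk, D. Woodruff. Optimal approximations of the frequency moments of data streams. STOC 2005.
9. A. Andoni, R. Krauthgamer, K. Onak. Streaming algorithms via precision sampling. FOCS 2011. arXiv:1011.1263.
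10. D. Horvitz, D. Thompson. A generalization of sampling without replacement from a finite universe. JASA, 1952.
11. G. Cormode, S. Muthukrishnan. An improved data stream summary: the count-min sketch and its applications. J. Algorithms, 2005.
12. A. Tsybakov. *Introduction to Nonparametric Estimation.* Springer, 2009.

## A Appendix: Proofs

Throughout, $\tau_i=2^{-i}L$, $\rho=Z/L$, and $H_i$ is a random cell of level $i$. The number $\tau_i\varphi(v/\tau_i)$ is the length of $[0,v]\cap[\tau_i,2\tau_i]$. Hence

$$v=\min\{v,\tau_n\}+\sum_{i=1}^n\tau_i\,\varphi(v/\tau_i)\qquad(0\le v\le L).\tag{5}$$

For a fixed configuration $x$, write

$$a_i=\frac{w(x)}{\tau_i},\qquad R_i=\frac1{\tau_i}\sum_{y\in H_i\setminus\{x\}}w(y).$$

In expressions involving $R_i$, the symbols $\mathbb P_x$ and $\mathbb E_x$ denote conditioning on $x\in H_i$.

### A.1 Proof of Proposition 1

**Lemma 1.** *If $\rho\le1/8$, then for every $x$ we have $\mathbb E_xR_i\le\rho$ for each $i$, and*
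$$\sum_{i=1}^n\mathbb P_x[R_i\ge1/2]\le8\rho.$$

*Proof.* By three-wise independence, the events $\{y\in H_i\}$ for $y\ne x$ are pairwise independent under $\mathbb P_x$, each with probability $2^{-i}$. This gives the first claim.

Put $r_y=8w(y)/(3L)$ and ignore points of weight zero. Then $\frac83R_i=\sum_{y\ne x}2^ir_y\mathbf 1\{y\in H_i\}$. Call $y\ne x$ *heavy* if $2^ir_y\ge1$, and *light* otherwise.

The light part of this sum has mean at most $8\rho/3\le1/3$ and variance at most $\sum_{\text{light}}2^ir_y^2$. If $R_i\ge1/2$, then either $H_i$ contains a heavy point or the light part is at least $4/3$. The union bound and Chebyshev's inequality give

$$\mathbb P_x[R_i\ge1/2]\le\sum_{\text{heavy}}2^{-i}+\sum_{\text{light}}2^ir_y^2=\sum_{y\ne x}r_y\min\Big\{2^ir_y,\frac1{2^ir_y}\Big\}.$$

For fixed $y$, let $r$ be the unique number of the form $2^ir_y$, $i\in\mathbb Z$, in $[1,2)$. Summed over all $i\in\mathbb Z$, the minimum equals $r+2/r\le3$. The total is therefore at most $3\sum_yr_y\le8\rho$. ∎

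We now prove the proposition. In both $F^-$ and $F^+$, the last term of (3) has expectation

$$2^{-n}\sum_x\min\Big\{1,\frac{w(x)}{\tau_n}\Big\}=\frac1L\sum_x\min\{w(x),\tau_n\}.\tag{6}$$

*Lower bound.* Let $N(v)=|\{x:w(x)>v\}|$. For $v\ge\tau_i$ we have $2^{-i}N(v)\le2^{-i}Z/\tau_i=\rho$. Bonferroni's inequality and pairwise independence give
$$\mathbb P[M(H_i)>v]\ge(1-\rho/2)\,2^{-i}N(v).$$
Therefore

$$\mathbb E\,\varphi\Big(\frac{M(H_i)}{\tau_i}\Big)=\frac1{\tau_i}\int_{\tau_i}^{2\tau_i}\mathbb P[M(H_i)>v]\,dv\ge\frac{1-\rho/2}L\int_{\tau_i}^{2\tau_i}N(v)\,dv.$$

Expression (6) equals $L^{-1}\int_0^{\tau_n}N(v)\,dv$. Since $L\ge Z$, we have $\int_0^LN(v)\,dv=Z$. Summing proves the lower bound.

*Upper bound.* Let $\psi(u)=\varphi(u)/u$, with $\psi(0)=0$. This function equals $0$ on $[0,1]$, $1-1/u$ on $[1,2]$, and $1/u$ on $[2,\infty)$. It is 1-Lipschitz and at most $1/2$. Writing $\varphi(u)=u\psi(u)$ and expanding $u=Z(H_i)/\tau_i$ as a sum over $x\in H_i$ gives

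$$\mathbb E\,\varphi\Big(\frac{Z(H_i)}{\tau_i}\Big)=\sum_x\frac{w(x)}L\,\mathbb E_x\psi(a_i+R_i).$$

Fix $x$. There are three kinds of levels.

- If $a_i\ge2$, then $\psi(a_i+R_i)\le\psi(a_i)$.
- If $1/2\le a_i<2$, then $\mathbb E_x\psi(a_i+R_i)\le\psi(a_i)+\rho$. At most two levels are of this kind.
- If $a_i<1/2$, then $\psi(a_i+R_i)\le\frac12\mathbf 1\{R_i\ge1/2\}$. By Lemma 1, these levels contribute at most $4\rho$ in total.

Thus $\sum_i\mathbb E_x\psi(a_i+R_i)\le\sum_i\psi(a_i)+6\rho$. By (5),
$$w(x)\sum_i\psi(a_i)=w(x)-\min\{w(x),\tau_n\}.$$
Summing over $x$ and adding (6) gives $\mathbb EF^+(L)\le\rho+6\rho^2$. ∎

### A.2 Proof of Theorem 1

By (1), the first statement follows from (a) and from (b) with $\kappa=1$.

Put $\beta=\varepsilon/3\le1$ and $k=\frac29\eta T$. Then $\eta\le1/8$, $\widehat Z=e^{-\beta-6\eta}\eta\widehat L$, and

$$k\ge3.08\,\beta^{-2}\log(1/\delta).$$

Fix $L$. Each of $\frac29TF^\pm(L)$ is a sum of independent variables in $[0,1]$, one for each pair $(i,t)$, because $1+1/\pi_n<9/2$. For any such sum $W$ and any $r\ge1$, the Chernoff bounds state that

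$$\mathbb EW\le k/r\ \Longrightarrow\ \mathbb P[W\ge k]\le e^{-k(\log r-1+1/r)},\tag{7}$$

$$\mathbb EW\ge kr\ \Longrightarrow\ \mathbb P[W\le k]\le e^{-k(r-1-\log r)}.\tag{8}$$

*Part (a).* Here $F\le F^+$ pointwise. Given $r\ge1$, choose $L$ so that $\rho=\eta e^{-6\eta}/r$. Proposition 1 gives $\mathbb EF^+(L)\le\eta/r$. The event $\widehat Z\ge re^{-\beta}Z$ is the event $\widehat L\ge L$, which implies $F^+(L)\ge\eta$. By (7),

$$\mathbb P[\widehat Z\ge re^{-\beta}Z]\le e^kr^{-k}e^{-k/r}.\tag{9}$$

Take $r=e^\beta$. Since $\beta-1+e^{-\beta}\ge\beta^2/3$, the right side is at most $\delta$.

If $\delta\le1/20$, then $k\ge9/\beta^2\ge9$. Integrating (9), substituting $u=1/r$, and applying Stirling's upper bound gives

$$\frac{e^\beta\,\mathbb E\widehat Z}Z\le1+e^k\int_0^\infty u^{k-2}e^{-ku}\,du=1+\frac{e^k\,\Gamma(k+1)}{k^k(k-1)}\le1+\frac{\sqrt{2\pi k}\,e^{1/(12k)}}{k-1}\le1+\frac3{\sqrt k}.$$

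The last expression is at most $1+\beta\le e^\beta$, so $\mathbb E\widehat Z\le Z$.

*Part (b).* Multiplying every $\gamma^{i,t}$ by $\kappa$ multiplies $\widehat Z$ by $\kappa$. We may therefore assume $\kappa=1$, so that $F\ge F^-$.

Choose $L$ so that $\rho=\eta e^{\beta+2\eta}$. Then $\rho\le e^{5/4}\eta\le\frac72\eta<1$, and

$$1-\rho/2\ge1-\tfrac74\eta\ge1-2\eta+2\eta^2\ge e^{-2\eta}.$$

Proposition 1 gives $\mathbb EF^-(L)\ge\eta e^\beta$. By (8), $F^-(L)\ge\eta$ except with probability at most $e^{-k\beta^2/2}\le\delta$. When $F^-(L)\ge\eta$ we have $\widehat L\ge L$, and so $\widehat Z\ge e^{-2\beta-8\eta}Z=e^{-\varepsilon}Z$. ∎

### A.3 Proof of Theorem 2

We use the affinity $\operatorname{Aff}(P,Q)=\int\sqrt{dP\,dQ}$ and the following standard facts.

- The two error probabilities of any test between $P$ and $Q$ sum to at least $\frac12\operatorname{Aff}(P,Q)^2$.
- Affinity is multiplicative over independent observations. It does not decrease when the same function is applied to the observation under both hypotheses.
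- Two Poisson processes with integrable intensities $\lambda_0,\lambda_1$ have affinity $\exp\big(-\frac12\int(\sqrt{\lambda_0}-\sqrt{\lambda_1})^2\big)$.

All constants in $O(\cdot)$ are absolute. We write $u_E$ for the uniform distribution on a nonempty set $E$.

**Two random models.** The models consist of a flat background and a sparse set of heavier points whose mass is spread over $\Theta(n)$ scales.

Let $\sigma=300\varepsilon$. By the choice of $c$ and $C$, we may assume $\sigma\le\log2$ and $n\ge100$. Define

$$\chi(y)=\min\big\{1,\operatorname{dist}\big(y,\ \mathbb R\setminus[-n/5,-n/10]\big)\big\},\qquad f(y)=n^{-1/2}e^{-y/2}\chi(y).$$

The function $f$ is Lipschitz, and

$$f(y)\le n^{-1/2}e^{-y/2},\qquad|f'(y)|\le2n^{-1/2}e^{-y/2}\ \text{ a.e.},\qquad\int f^2\le e^{n/5}.\tag{10}$$

Let $S_0,S_1\subseteq\{0,1\}^n$ be sets, specified below, with a common density $d\in[1/4,1/2]$. Under hypothesis $s\in\{0,1\}$, each $x\in S_s$ receives an independent Poisson process of *marks* on $\mathbb R$ with intensity $2^{-n}f(y)^2$. If $x$ has a mark, set $w(x)=e^{y+s\sigma}$, where $y$ is its largest mark. All other points have weight $2^{-n}$.

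The sum of $e^y$ over all marks has mean $\mu=\frac dn\int\chi^2\in[\frac1{50},\frac1{20}]$ and variance at most $e^{-n/10}$. The probability that some point has two marks is at most $2^{-n}e^{2n/5}$. The expected number of marks is at most $e^{n/5}$. Chebyshev's and Markov's inequalities therefore give

$$|Z-z_s|\le3e^{-n/40},\qquad\text{where } z_s=1+e^{s\sigma}\mu,$$

except with probability at most $3e^{-n/20}$. For large $C$, it follows that $|\log Z-\log z_s|\le\varepsilon$ with probability at least $1-\delta$.

Convexity of $\sigma\mapsto\log(1+e^\sigma\mu)$ gives $\log(z_1/z_0)\ge\sigma\mu/(1+\mu)\ge\sigma/51>4\varepsilon$. An $(\varepsilon,\delta)$-accurate procedure thus yields a test for $s$ with error at most $2\delta$ under each hypothesis.

**Part (a).** Let $\omega(x)=\sum_{j\le\lfloor n/2\rfloor}x_{2j-1}x_{2j}\bmod2$ and $B=\{x:\omega(x)=0\}$. Take $S_0=S_1=\{0,1\}^n\setminus B$, which has density $\frac12-2^{-\lfloor n/2\rfloor-1}$. Define

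$$\mathcal Q_a=\mathcal D\cup\{u_{E\cap B}:E\text{ a cell with }E\cap B\ne\emptyset\}.$$

Since $w=2^{-n}$ on $B$, we have $\gamma(H)=\max\{M(H),\,2^{-n}|H\cap B|\}$.

Factoring over pairs of coordinates shows that $|\sum_x(-1)^{\omega(x)+a\cdot x}|\le2^{\lceil n/2\rceil}$ for every $a$. The indicator of a cell is an average of functions $\pm(-1)^{a\cdot x}$, so $|\sum_{x\in H}(-1)^{\omega(x)}|\le2^{\lceil n/2\rceil}$. Consequently $|H\cap B|\ge|H|/4$ whenever $|H|\ge2^{\lceil n/2\rceil+1}$.

We give the algorithm extra information. When it queries a nonempty cell $H$ of density $\nu=|H|2^{-n}$, we reveal all shifted marks $y+s\sigma>\log(\nu/4)$ at points of $H$, with their locations. This determines $\gamma(H)$ and an optimal distribution, by a rule that does not depend on $s$:

- If $|H|\ge2^{\lceil n/2\rceil+1}$, every point of $H$ without a revealed mark has weight at most $\nu/4\le2^{-n}|H\cap B|$.
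- Otherwise $\nu/4<e^{-n/5}$, so every mark in $H$ is revealed.

Split the process of shifted marks into the independent blocks $\{x\}\times(j\log2,(j+1)\log2]$, $j\in\mathbb Z$. Only finitely many blocks have positive intensity. Since $\nu$ is a power of two, each query reveals a union of blocks.

Given the algorithm's coins and the transcript so far, the next query is determined, and the unrevealed blocks retain their prior law. By (10), the conditional laws of the newly revealed blocks under the two hypotheses have affinity at least

$$\exp\Big(-\frac\nu2\int_{\log(\nu/4)}^\infty\big(f(y)-f(y-\sigma)\big)^2dy\Big)\ge\exp\Big(-\frac\nu2\cdot\frac{4\sigma^2e^\sigma}n\cdot\frac4\nu\Big)\ge e^{-16\sigma^2/n}.$$

This bound holds for every transcript. Integrating out the queries from last to first shows that the two laws of the full transcript have affinity at least $e^{-16\sigma^2N/n}$. Hence $4\delta\ge\frac12e^{-32\sigma^2N/n}$, which proves (a).

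**Part (b).** We construct a family for which the shift by $\sigma$ is invisible unless a point outweighs the background of its cell by a factor of order $1/\varepsilon$.

Let $\alpha=\sigma/(\sigma+\log2)$. Then $\alpha\le1/2$, $\alpha=O(\sigma)$, and $(1-\alpha)\sigma=\alpha\log2$. Put

$$S_j=\{x_1=1,\ x_2=j\},\qquad B_0=\{x_1=0\},\qquad B_1=\{x_1=x_2=0\}.$$

The family $\mathcal Q_b$ consists of:

- the point masses;
- the distributions $u_E$, for nonempty cells $E\subseteq B_0$;
- the mixtures $(1-\alpha)u_{\{x\}}+\alpha u_E$, for $j\in\{0,1\}$, $x\in S_j$ and nonempty cells $E\subseteq B_j$.

Let $h$ be the binary entropy function. In our models, the logarithm of the variational value of such a mixture is

$$h(\alpha)+(1-\alpha)\log w(x)+\alpha\log(2^{-n}|E|).\tag{11}$$

*The value of one projection.* Call a projection *regular* if its level $m$ is at most $n/2$ and its rows, together with the first two unit vectors, are linearly independent. Its cell $H$ then has density $\nu=2^{-m}$ and is split evenly by $(x_1,x_2)$.

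For a regular projection, the best distribution $u_E$ has value $\nu/2$. The best mixture for $x\in H\cap S_j$ uses $E=H\cap B_j$, which has density $2^{-1-j}\nu$. Put $\ell=h(\alpha)+\alpha\log(\nu/2)$. By (11) and the identity $(1-\alpha)\sigma=\alpha\log2$, a point with largest mark $y$ contributes the log-value

$$G_s(y)=\max\{\ell+(1-\alpha)y,\ y+s\sigma\}$$

under hypothesis $s$. The two entries come from the mixture and the point mass.

Since $h(\alpha)\le\log2\le(1-\alpha)\log4$, we have $G_s(y)\le\log(\nu/2)$ for $y\le\log(\nu/8)$. An unmarked point contributes at most $G_0(-n\log2)\le\log(\nu/2)$. Therefore

$$\log\gamma(H)=\max\Big(\{\log(\nu/2)\}\cup\{G_s(y):y\text{ is a mark at a point of }H\}\Big),\tag{12}$$

and only marks above $\log(\nu/8)$ can affect this value.

*The information in one projection.* The inverse of $G_s$ is
$$J_s(v)=\min\Big\{\frac{v-\ell}{1-\alpha},\ v-s\sigma\Big\}.$$
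The numbers $G_s(y)$ in (12) form a Poisson process with intensity $\lambda_s(v)=\frac\nu4f(J_s(v))^2J_s'(v)$.

Let $y_0=\log(\nu/(8\alpha))$. Since $h(\alpha)/\alpha\ge\log(1/\alpha)$ and $\sigma/\alpha\le\log4$, we have $y_0\le(\ell-\sigma)/\alpha$. It follows that $G_0=G_1$ on $(-\infty,y_0]$, and so $\lambda_0(v)=\lambda_1(v)$ whenever $J_1(v)<y_0$.

For almost every $v$ we have $0\le J_0(v)-J_1(v)\le\sigma$ and $J_s'(v)\in\{1,1/(1-\alpha)\}$. Thus (10) gives

$$\Big|f(J_0)\sqrt{J_0'}-f(J_1)\sqrt{J_1'}\Big|\le\sqrt2\,|f(J_0)-f(J_1)|+\alpha f(J_1)=O\big(\sigma n^{-1/2}e^{-J_1/2}\big).$$

Substituting $y=J_1(v)$ and using $J_1'\ge1$, we obtain

$$\int\big(\sqrt{\lambda_0}-\sqrt{\lambda_1}\big)^2\le O\Big(\frac{\nu\sigma^2}n\Big)\int_{y_0}^\infty e^{-y}dy=O\Big(\frac{\sigma^3}n\Big).\tag{13}$$

*Independence between projections.* Consider an ideal experiment with the same random constraints. Each regular projection is evaluated on its own independent copy of the marks. Every other projection is evaluated on the constant model $w\equiv2^{-n}$. By (12) and (13), the two hypotheses have affinity at least $\exp(-O(N\sigma^3/n))$ in this experiment.

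We couple the ideal experiment with the real one under each hypothesis. They can differ for three reasons.

1. A projection of level $m\le n/2$ may be irregular. This has probability at most $2^{m+2-n}\le4\cdot2^{-n/2}$.
2. A cell of level $m>n/2$ may contain a marked point. This has probability at most $2^{-n/2}e^{n/5}\le e^{-n/10}$.
3. Two regular projections may depend on overlapping parts of the mark process.

To bound the third effect, let projection $j$ have level $m_j$ and cell $H^{(j)}$. If it is regular, its value depends only on the marks in

$$\Omega_j=(H^{(j)}\cap S_s)\times\big(\log(2^{-m_j}/8),\infty\big).$$

This region has zero intensity unless $2^{-m_j}\le8e^{-n/10}$. Take $j\ne k$ that both satisfy this inequality. The cells are independent, so $H^{(j)}\cap H^{(k)}$ has expected density $2^{-m_j-m_k}$. By (10), the expected total intensity of $\Omega_j\cap\Omega_k$ is at most

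$$2^{-m_j-m_k}\cdot8\cdot2^{m_j}\le64e^{-n/10}.$$

Given the cells, process the regular projections in order. For projection $j$, use the real marks on the part of $\Omega_j$ not covered by earlier regions, and fresh marks on the rest. This produces independent copies, as the ideal experiment requires. They agree with the real marks unless an overlap contains a real or a fresh mark.

The two experiments are therefore within total variation distance $O(N^2e^{-n/10})$. We may assume $N\le n\varepsilon^{-3}\log(1/\delta)$, since otherwise (b) holds. For large $C$, the distance is then at most $\delta$. The test has error at most $3\delta$ under each hypothesis of the ideal experiment, so

$$6\delta\ge\tfrac12\exp\big(-O(N\sigma^3/n)\big).$$

This proves (b). ∎

### A.4 Proof of Theorem 3

*Mean and variance.* If $x\in H_i$ and $w(x)>\tau_i$, then by (1) every cell containing $x$ has value above $\tau_i$. Hence $P_i=\{x\in H_i:w(x)>\tau_i\}$. Since $\varphi$ vanishes on $[0,1]$, we may replace $P_i$ by $H_i$ in the definition of $Y(g)$. Identity (5) then gives $\mathbb EY(g)=\sum_xw(x)g(x)$.

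The cells and $U$ are independent, and membership in each cell is pairwise independent. Using $\varphi^2\le\varphi$, $g^2\le1$ and (5),

$$\operatorname{Var}Y(g)\le L^2\sum_x\Big[\sum_{i=1}^n2^{-i}\varphi\Big(\frac{w(x)}{\tau_i}\Big)+2^{-n}\min\Big\{1,\frac{w(x)}{\tau_n}\Big\}\Big]=LZ.$$

*Cost.* A cell $E$ that is split at level $i$ has $Z(E)>\tau_i$, and hence $\sum_{x\in E}\min\{1,w(x)/\tau_i\}\ge1$. Cells at the same depth are disjoint subsets of $H_i$. The number of cells split at any one depth is therefore at most

$$K_i=\mathbf 1\{Z(H_i)>\tau_i\}\sum_{x\in H_i}\min\{1,w(x)/\tau_i\}.$$

The sweep makes at most $n+1+2n\sum_iK_i$ evaluations. Moreover,

$$\sum_i\mathbb EK_i=\sum_{x:\,w(x)>0}\frac{w(x)}L\sum_{i=1}^n\min\{1,1/a_i\}\ \mathbb P_x[a_i+R_i>1].$$

In the inner sum, the levels with $a_i\ge1$ contribute at most $2$. At most one level has $1/2\le a_i<1$, and it contributes at most $1$. By Lemma 1, the remaining levels contribute at most $8\rho\le1$. So $\sum_i\mathbb EK_i\le4\rho\le1/2$, and the expected cost is at most $2n+1$.

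*The full algorithm.* First apply Theorem 1 with accuracy $\log2$ and confidence parameter $\delta/4$, and set $L=16\widehat Z$. If $L=0$, return $0$. This stage uses $O(n\log(1/\delta))$ evaluations and gives $8Z\le L\le16Z$ with probability at least $1-\delta/2$. Condition on such an $L$.

A *batch* averages $K=\lceil1152/\varepsilon^2\rceil$ independent sweeps. It is aborted, with output $0$, if it needs more than $8K(2n+1)$ evaluations. By Markov's inequality, this happens with probability at most $1/8$. By Chebyshev's inequality, the average of $K$ completed sweeps differs from $\sum_xw(x)g(x)$ by more than $\varepsilon Z/3$ with probability at most $1/8$. A batch thus has error at most $\varepsilon Z/3$ with probability at least $3/4$.

By Hoeffding's inequality, the median of $J$ independent batches has error at most $\varepsilon Z/3$ except with probability $e^{-J/8}$. Take $g=1$ and $J=\lceil8\log(2/\delta)\rceil$, and divide the median by $1+\varepsilon/3$. Since $(1-\varepsilon/3)/(1+\varepsilon/3)\ge e^{-\varepsilon}$, the result lies in $[e^{-\varepsilon}Z,Z]$ with overall probability at least $1-\delta$. The abort rule bounds the cost by $O(n\varepsilon^{-2}\log(1/\delta))$ on every run.

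For the marginals, take $J=\lceil8\log(2(n+1)/\delta)\rceil$ and use the same sweeps for $g=1,x_1,\dots,x_n$. By a union bound, all $n+1$ medians have error at most $\varepsilon Z/3$ with overall probability at least $1-\delta$. The ratio of the median for $x_j$ to the median for $1$ then differs from $p(x_j=1)$ by at most $(2\varepsilon/3)/(1-\varepsilon/3)\le\varepsilon$. ∎
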